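# Differentially Private Running Quantiles with Optimal Error

Claude

*Autonomous unpublished manuscript*

## Abstract

In the running quantiles problem, $T$ points from $\{1,\dots,b\}$ arrive one at a time, and every quantile of the data seen so far must be estimated after each arrival. We show that for sufficiently long streams the optimal maximum rank error under $\varepsilon$-differential privacy is
$$\Theta\left(\frac{\log b+\log^2 T\cdot\log\min\{b,T\}}{\varepsilon}\right).$$
Thus the $\log(b)/\varepsilon$ cost of locating one quantile is paid only once, for all quantiles at all times. Earlier techniques multiply it by $\log^2T$. Our mechanism runs in polynomial time, and the lower bound already holds for the running median.

We also show that this additive behavior fails under concentrated differential privacy. There the $\sqrt{\log b}$ cost of one quantile must be multiplied by $\sqrt{\log T/\log\log b}$, and this is tight for large domains. A mechanism that sees the whole stream in advance avoids the extra factor.

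## 1 Introduction

Data often accumulate over time, and their median or tail percentiles are wanted after every arrival. We study this task under differential privacy, measuring error in rank. Write $b$ for the domain size, $T$ for the stream length, and $\bar b=\min\{b,T\}$.

Under pure differential privacy, one quantile of a static dataset requires error $\Theta(\log(b)/\varepsilon)$. For $m$ quantiles, the mechanism of Kaplan, Schnapp, and Stemmer [14] multiplies this cost by $\log^2m$. Imola, Boninsegna, Keller, Aamand, Roy Chowdhury, and Pagh [13] used continual counting to replace the product by the sum $O((\log b+\log^2m)/\varepsilon)$, for well-separated quantiles. Their mechanism sorts the complete dataset and cuts it into slices, which is impossible while points are still arriving.

We ask whether the domain can be paid for only once in a stream, and what the remaining cost is. We make the following contributions.

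- **Pure privacy.** We give an online mechanism with error $O((\log b+\log^2T\log\bar b)/\varepsilon)$ for all quantiles at all times, and a matching lower bound for the median alone. No assumption is made on the data or the quantiles. For $b=T$, the running median has error $\Theta(\log^3(T)/\varepsilon)$, a factor $\log T$ more than a running count.
- **Concentrated privacy.** We prove that the domain must be paid for repeatedly, and we give a mechanism that matches our lower bound outside a narrow range of $b$. This separates online from offline mechanisms, even on streams fixed in advance. Under pure privacy there is no such separation.

| Setting | Error | Notes |
|---|---|---|
| $\varepsilon$-DP, online or offline | $\Theta\big((\log b+\log^2T\log\bar b)/\varepsilon\big)$ | Theorems 5.3 and 6.1 |
| $\rho$-zCDP, online | $\Theta\Big(\Big(\sqrt{\tfrac{\log b\log T}{\log\log 2b}}+\log^{3/2}T\log\bar b\Big)/\sqrt\rho\Big)$ | Theorems 5.4 and 6.1; a gap of $O(\sqrt{\log\log T})$ remains if $\log^4T<\log b<\log^5T$ |
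| $\rho$-zCDP, offline | $O\big((\sqrt{\log b}+\log^{5/2}T)/\sqrt\rho\big)$ | Proposition 5.5 |

*Table 1: Summary of results. The lower bounds assume that $T$ is at least a fixed polynomial in $\log b$ and the inverse privacy parameter.*

### 1.1 Relation to Past Work

The best pure-privacy bounds we can assemble from earlier work come from the binary tree mechanism [5, 6]. A two-dimensional tree over time and value gives error $O((\log b\log T)^{3/2}\sqrt{\log(bT)}/\varepsilon)$. Alternatively, Dwork, Naor, Reingold, and Rothblum [7] release all ranks of $n$ static points with error $O((\log b+\log^2n)/\varepsilon)$, using a private left-to-right scan of the domain. Running their mechanism on every dyadic time interval gives $O((\log b\log^2T+\log^4T)/\varepsilon)$. Alabi, Ben-Eliezer, and Chaturvedi [1] consider continual quantiles in small space, allowing error proportional to the stream length.

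Bairaktari, Dahl, and Larsen [2] and Harrison and Leeman [11] recently proved that continual counting requires error $\Omega(\log^2(T)/\varepsilon)$. Together with packing, this gives $\Omega((\log b+\log^2T)/\varepsilon)$ for running ranks. Our tree potential and our experiment with one flipped group of points are adapted from this line of work. Bun, Steinke, and Ullman [4] used binary search to show that online threshold queries are hard under pure privacy. Our second lower bound nests many such searches and shows that their errors add up.

Leaving each point at the tree node where it arrived is an idea from non-private streaming, found in q-digests [15] and adaptive spatial partitions [12]. PrivTree [17] grows a private tree on static data. Pure-privacy noise adapted to a fixed query matrix goes back to Hardt and Talwar [10]. Our matrix is revealed online, so we instead perturb its inputs with tiny probability. This step is similar in spirit to the random output used in [13] to remove $\delta$.

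**Our Approach.** We grow a private tree of fan-out $T$ over the domain. Each node absorbs $O(\log(T)/\varepsilon)$ points and then passes later arrivals to its children. The depth is about $\log b/\log T$, so a root-to-leaf path absorbs only $O(\log(b)/\varepsilon)$ points. What remains is a counting problem over polynomially many nodes, which we solve with Gaussian noise while retaining pure privacy.

**Limitations.** We assume exact real arithmetic and do not optimize constants, time, or space. We do not close the gap noted in Table 1. Under $(\varepsilon,1/T)$-differential privacy, we show that our pure mechanism remains optimal when $\log b\le\log^3T$, but we leave larger domains open.

## 2 Background

Logarithms are in base 2, and $b,T\ge2$ and $\varepsilon,\rho\in(0,1]$. A stream is $X=(x_1,\dots,x_T)\in[b]^T$, and $R_t(z)=|\{s\le t:x_s\le z\}|$ is the rank of $z$ at time $t$. The error of an estimate $z\in[b]$ of the $q$-quantile at time $t$ is the distance from $qt$ to the interval $[R_t(z-1),R_t(z)]$. The error of a run is the maximum over all its estimates.

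It suffices to estimate ranks. Suppose $|\hat R_t(z)-R_t(z)|\le\alpha$ for all $z$, and set $\hat R_t(0)=0$ and $\hat R_t(b)=t$. Binary search finds $z$ with $\hat R_t(z-1)\le qt\le\hat R_t(z)$, and this $z$ has error at most $\alpha$.

**Differential Privacy.** Two streams are adjacent if they differ in one position. Let $P,Q$ be the distributions of a mechanism's entire output sequence on adjacent streams. The mechanism is *$\varepsilon$-DP* if always $P(E)\le e^\varepsilon Q(E)$, and *$(\varepsilon,\delta)$-DP* if always $P(E)\le e^\varepsilon Q(E)+\delta$. It is *$\rho$-zCDP* [3] if the Rényi divergences satisfy $D_\lambda(P\|Q)\le\lambda\rho$ for all $\lambda>1$.

A mechanism is *online* if its output at time $t$ depends only on $x_1,\dots,x_t$ and its coins. An *offline* mechanism gives answers for all times after seeing the whole stream.

We use three standard facts.

1. **AboveThreshold** [8, Theorem 3.23]. Draw $\nu_0\sim\mathrm{Lap}(2/\varepsilon_0)$ and $\nu_i\sim\mathrm{Lap}(4/\varepsilon_0)$ independently. Report whether $a_i+\nu_i-\nu_0>\theta$ for $i=1,2,\dots$, stopping at the first yes. Changing each $a_i$ by at most 1 changes the probability of any answer sequence by a factor of at most $e^{\varepsilon_0}$.
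2. **Adaptive Gaussian composition** [3, 9]. Suppose boundedly many adaptively chosen queries $f_i$ are answered with independent $\mathcal N(0,\sigma_i^2)$ noise. If $\sum_i(f_i(X)-f_i(X'))^2/(2\sigma_i^2)\le\rho$ for all adjacent $X,X'$ and every sequence of answers, then the answers are $\rho$-zCDP.
3. **Group privacy** [3, 8]. For streams differing in at most $k$ positions, $\mathrm{KL}(P\|Q)\le\kappa(k)$. Here $\kappa(k)=\varepsilon k$ under $\varepsilon$-DP and $\kappa(k)=\rho k^2$ under $\rho$-zCDP.

**Blocks.** For a base $r\ge2$ and an integer $t\ge1$, let $t^-$ be $t$ with its lowest nonzero base-$r$ digit set to zero. Define the block $B^r_t=\{t^-+1,\dots,t\}$. The blocks $B^r_t,B^r_{t^-},\dots$ partition $[t]$, and we call them the *chain* of $t$. Among integers with at most $L$ digits, each chain has at most $L$ blocks and each integer lies in at most $(r-1)L$ blocks.

## 3 Proposed Algorithm: $\mathsf{DigestQuantiles}$

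### 3.1 Technical Overview

We maintain a public partition of the domain into intervals, and refine an interval when it has received many points. A noisy counter estimates how many points lie to the left of each boundary.

The difficulty is what to do with old points when their interval is refined. Examining them again costs privacy. Ignoring them leaves their order relative to the new boundaries unknown. We therefore let each point influence refinements for only $w$ levels below the level where it arrived.

Under pure privacy, the number of unresolved points per $w$ levels grows linearly in $w$. Nothing is gained by examining old points, and we take $w=0$. Under zCDP it grows as $\sqrt w$, and a positive $w$ helps.

### 3.2 Implementation Details

We may assume $\log b\le T^2$, since otherwise the trivial error $T$ meets our upper bounds. Let $H=\lceil\log_Tb\rceil$. The tree has, at each depth $d\in\{0,\dots,H\}$, one node for each nonempty set $[b]\cap(jT^{H-d},(j+1)T^{H-d}]$. Nodes of depth less than $H$ are *internal*.

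Initially only the root is *open*. Opening a node *creates* its children. A created node that is not open is a *cell*. The cells after step $t$ form a partition $\mathcal P_t$ of $[b]$. The *home* $c_t$ of $x_t$ is the cell of $\mathcal P_{t-1}$ containing it. For a node $v$, define
$$a_t(v)=|\{s\le t:c_s=v\}|,$$
$$\mathrm{old}(v)=|\{s:x_s\in v,\ c_s\text{ is between 1 and }w\text{ levels above }v\}|.$$
The value $\mathrm{old}(v)$ is final when $v$ is created, because its ancestors receive no further points. A *test* of a count adds noise to it and *fires* if the result exceeds a threshold $\theta$.

If $T^3$ nodes are ever open, we freeze the tree and stop testing. Hence at most $T^4$ nodes are created, and $|\mathcal P_t|\le N:=\min\{b,T^4\}$.

> **Algorithm 1: $\mathsf{DigestQuantiles}$.** For $t=1,\dots,T$:
>
> 1. Find the home $c_t$ of $x_t$ and record a position $y_t$.
> 2. For each internal $v\in\mathcal P_{t-1}$, test $a_t(v)$, and open $v$ if the test fires.
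> 3. If $w\ge1$, test $\mathrm{old}(v)$ for each internal node $v$ just created, and open $v$ if the test fires. Repeat for the nodes this creates.
> 4. Number the cells of $\mathcal P_t$ from left to right. For each $j\le|\mathcal P_t|$, release a noisy count of the $s\in B^r_t$ for which $y_s$ lies in a cell with number in $B^2_j$.

To compute $\hat R_t(z)$, consider each block $B^r_{t'}$ in the chain of $t$. If $j$ cells of $\mathcal P_{t'}$ are contained in $[z]$, take the counts released at time $t'$ for the binary chain of $j$. Then $\hat R_t(z)$ is the sum of all these counts.

Put $L=\lfloor\log_rT\rfloor+1$ and $K=\lfloor\log N\rfloor+1=O(\log\bar b)$. Each estimate is a sum of at most $LK$ counts. Below, $C_1$ is a sufficiently large constant.

**Pure version.** Take $w=0$, $r=2$, $y_t=\max c_t$, and $\theta=C_1\log(T)/\varepsilon$. Each node runs its own AboveThreshold instance with parameter $\varepsilon/4$.

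Let $U_{s,c}=\mathbf 1[c_s=c]$ for $s\in[T]$ and $c\in\mathcal P_{s-1}$. Each count in step 4 is a sum of entries of $U$, selected according to $s$ and $\max c$. At time $s$ we draw independent variables $W_{s,c}$. Each is $\mathrm{Lap}(16/\varepsilon)$ with probability $\eta=1/(3T^6)$ and zero otherwise. We compute the counts from $U+W$ and add independent $\mathcal N(0,\sigma^2)$ noise to each, where
$$\sigma=16\sqrt{LK\ln(1/\eta)}/\varepsilon .$$

**Concentrated version.** Take $r=2+\lfloor\log b/\log^4T\rfloor$, $w=\lfloor H/L\rfloor$, $y_t=x_t$, and $\theta=C_1(\log T+\sqrt w)\sqrt{\log(T)/\rho}$. All noise is Gaussian.

- In step 2, we measure $|\{s\in B^2_t:c_s=v\}|$ with noise variance $3(\lfloor\log T\rfloor+1)/\rho$. The test sums these measurements over the binary chain of $t$. Blocks that ended by the time $v$ was created contribute zero.
- In step 3, the noise variance is $3w/\rho$.
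- In step 4, the noise variance is $\sigma^2=3rLK/\rho$.

## 4 Privacy Analysis

Proofs for this section are in Appendix A.

**Technical Challenge.** Once the test outcomes are fixed, the home of a point depends only on its own value and arrival time. Changing one point therefore moves no other point. However, each point enters up to $LK$ counts in step 4 of the pure version. Laplace noise would need scale $LK/\varepsilon$, which is too large for the optimal bound. Gaussian noise can be smaller, but its tails violate pure privacy.

**Key Idea.** The rare perturbations $W$ give the noise a Laplace tail in every direction in which the input can move. This tail dominates exactly where the Gaussian density becomes too steep. With high probability $W=0$, so it adds no error.

**Lemma 4.1.** *Let $A$ be a matrix whose columns have Euclidean norm at most $\Gamma$, and let $0<\eta\le1/e$. Let $W$ have independent entries, each $\mathrm{Lap}(1/\varepsilon_0)$ with probability $\eta$ and zero otherwise. Independently, let $G\sim\mathcal N(0,\sigma^2I)$ with $\sigma\ge\Gamma\sqrt{\ln(1/\eta)}/\varepsilon_0$. Then for all vectors $U,U'$ and events $E$,*
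$$\Pr[A(U+W)+G\in E]\le e^{4\varepsilon_0\|U-U'\|_1}\Pr[A(U'+W)+G\in E].$$

The distributions of $W$ and $G$ depend on the entries of $A$ only through $\Gamma$. They can therefore be sampled before later partitions are known.

**Theorem 4.2.** *The pure version of $\mathsf{DigestQuantiles}$ is $\varepsilon$-DP, and the concentrated version is $\rho$-zCDP.*

## 5 Utility Analysis

Proofs for this section are in Appendix B. Call a run *good* if the noise in every test has absolute value at most $\theta$. Define $\mathrm{load}(v)=a_T(v)+\mathrm{old}(v)$ and $u=4\theta+1$.

**Lemma 5.1.** *A run is good with probability at least $1-1/(3T)$. In a good run the tree is never frozen, and every created internal node has load at most $u$.*

Let $\tilde R_t(z)$ be the estimate obtained from the same partitions with no noise in step 4.

**Lemma 5.2.** *In a good run, for all $t$ and $z$,*
$$0\le R_t(z)-\tilde R_t(z)\le\begin{cases}(H-1)u&\text{in the pure version,}\\ \left(\frac{H}{w+1}+L\right)u&\text{in the concentrated version.}\end{cases}$$
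*If $H=1$, the difference is zero in both versions.*

### 5.1 Utility under Pure Differential Privacy

**Theorem 5.3.** *There is an online $\varepsilon$-DP mechanism, running in time $\mathrm{poly}(T,\log b)$, that with probability at least $1-1/T$ estimates all ranks and all quantiles at all times with error*
$$O\left(\frac{\log b+\log^2T\log\bar b}{\varepsilon}\right).$$

Since all ranks are released, subtraction gives the same bound for the quantiles of every time window simultaneously. Time steps without an arrival can be encoded by an extra value $b+1$. Real data whose range is $\psi$ times their minimum separation, as in [13], can be rounded to a domain of size $O(\psi)$.

### 5.2 Utility under Concentrated Differential Privacy

**Theorem 5.4.** *There is an online $\rho$-zCDP mechanism, running in time $\mathrm{poly}(T,\log b)$, that with probability at least $1-1/T$ estimates all ranks and all quantiles at all times with error*
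$$O\left(\frac1{\sqrt\rho}\left(\sqrt{\frac{\log b\,\log T}{\log(2+\log b/\log^4T)}}+\log^{3/2}T\log\bar b\right)\right).$$

The first term arises because different blocks are counted against different partitions. An offline mechanism can use the final partition throughout.

**Proposition 5.5.** *An offline $\rho$-zCDP mechanism achieves error $O((\sqrt{\log b}+\log^{5/2}T)/\sqrt\rho)$ with probability at least $1-1/T$.*

## 6 Lower Bounds

Call a mechanism *$\alpha$-accurate* if, on every stream, its error is at most $\alpha$ with probability at least $2/3$. Proofs for this section are in Appendix C.

**Theorem 6.1.** *There is an absolute constant $C$ such that the following hold for every $\alpha$-accurate running median mechanism.*

1. *If it is $\varepsilon$-DP, online or offline, and $T\ge(2\log(b)/\varepsilon)^C$, then*
$$\alpha=\Omega\left(\frac{\log b+\log^2T\log\bar b}{\varepsilon}\right).$$
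*The bound $\Omega(\log^2T\log(\bar b)/\varepsilon)$ also holds under $(\varepsilon,1/T)$-DP.*

2. *If it is online and $\rho$-zCDP, and $T\ge(2\log(b)/\rho)^C$, then*
$$\alpha=\Omega\left(\frac1{\sqrt\rho}\left(\sqrt{\frac{\log b\,\log T}{\log\log 2b}}+\log^{3/2}T\log\bar b\right)\right).$$

For example, take $\rho=1$ and $\log b=\log^5T$. The online error is then $\Theta(\log^3T/\sqrt{\log\log T})$, while the offline error is $O(\log^{5/2}T)$.

The proof has three steps. First, public points can push the median across the whole dataset, which reveals every rank.

**Lemma 6.2.** *An $\alpha$-accurate median mechanism for length $T$ yields an $(\alpha+\frac12)$-accurate mechanism for all ranks at all times, for length $n=\lfloor\sqrt T/3\rfloor$. It has the same privacy guarantee, and it is online if the original is.*

Second, accurate ranks reveal the arrival time of a group of $k$ equal points. Combining $M$ thresholds strengthens this signal by a factor $\log M$.

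**Lemma 6.3.** *Let $k,M,D$ be positive integers with $D\ge100$, $M<b$, $kM3^D\le n$, and $\kappa(k)\le D/100$. Every private $\alpha$-accurate rank mechanism for length $n$ has $\alpha=\Omega(kD\log(M+1))$.*

Third, we divide the $\log b$ bits of a value into $D$ digits and hide a group of points at each digit. An online mechanism cannot tell which group later arrivals will probe, and the $D$ errors add up.

**Lemma 6.4.** *Let $k,g,D$ be positive integers with $g\ge100$, $2^{(g+1)D}\le b$, $kg^D\le n$, and $\kappa(k)\le g/100$. Every private online $\alpha$-accurate rank mechanism for length $n$ has $\alpha>kD/64$.*

This lemma explains the difference between the two privacy notions. With $g\approx\log(b)/D$, it gives order $\log(b)/\varepsilon$ under pure privacy, whatever $D$ is. Under zCDP it gives order $\sqrt{D\log(b)/\rho}$, which grows with $D$.

## 7 Conclusion

Under pure differential privacy, the optimal error for running quantiles is the cost of one quantile plus a counting term that stops growing once $b\ge T$. Under concentrated privacy, online mechanisms must pay for the domain more than once. Two questions remain: closing the gap for $\log^4T<\log b<\log^5T$, and finding the optimal error under approximate privacy for very large domains.

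## A Omitted Proofs from Section 4

### A.1 Proof of Lemma 4.1

It suffices to change one coordinate $i$ at a time. Let $a$ be column $i$ of $A$; we may assume $a\ne0$. Write $G=G_\perp+Va$, where $G_\perp$ is orthogonal to $a$. Then $V\sim\mathcal N(0,\tau^2)$ with $\tau=\sigma/\|a\|_2$, and $V$ is independent of $G_\perp$. The output is a randomized post-processing of $U_i+W_i+V$. So it is enough to show that the density $f$ of $W_i+V$ satisfies $|f'|\le4\varepsilon_0f$.

We have $f=(1-\eta)f_0+\eta f_1$, where $f_0$ is the density of $V$ and $f_1$ is its convolution with the Laplace density. In particular $|f_1'|\le\varepsilon_0f_1$. Fix a point $x$, and put $v=|x|/\tau$ and $\lambda=\varepsilon_0\tau$. By assumption, $\lambda^2\ge\ln(1/\eta)\ge1$.

If $v\le4\lambda$, then $|f_0'(x)|=(v/\tau)f_0(x)\le4\varepsilon_0f_0(x)$, and we are done.

If $v>4\lambda$, then $\lambda v\le v^2/4$, $\lambda\le\lambda^2\le v^2/16$, and $v\le e^{v^2/8}$. Hence
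$$v\,e^{-v^2/2+\lambda v+\lambda}\le e^{-v^2/16}\le e^{-\lambda^2}\le\eta .$$
Jensen's inequality and $\mathbb E|V|\le\tau$ give $f_1(x)=\frac{\varepsilon_0}2\mathbb E\,e^{-\varepsilon_0|x-V|}\ge\frac{\varepsilon_0}2e^{-\lambda v-\lambda}$. Therefore
$$|f_0'(x)|=\frac{v\,e^{-v^2/2}}{\sqrt{2\pi}\,\tau^2}\le\frac{\eta\lambda^2}{2\tau^2}e^{-\lambda v-\lambda}\le\varepsilon_0\eta f_1(x).$$
It follows that $|f'(x)|\le2\varepsilon_0\eta f_1(x)\le2\varepsilon_0f(x)$. ∎

### A.2 Proof of Theorem 4.2

Let $X,X'$ differ only at position $s$.

*Pure version.* Fix a possible list of all test outcomes. It determines every partition, and hence the homes and the counts $a_t(v)$ for either stream. A run produces this list exactly when each node's AboveThreshold instance gives the listed answers on these counts. The instances use independent noise, so the probability of the list is a product over nodes.

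Only the factors for the homes of $x_s$ and $x_s'$ can differ between the two streams. By Fact 1, each differs by a factor of at most $e^{\varepsilon/4}$. So the list is $(\varepsilon/2)$-DP.

The tests do not use the output of step 4. Conditioned on the list, that output is $A(U+W)+G$ for a fixed $0/1$ matrix $A$ with at most $LK$ ones per column. Also $\|U-U'\|_1\le2$. Lemma 4.1 with $\varepsilon_0=\varepsilon/16$ and $\Gamma=\sqrt{LK}$ bounds the privacy loss by $\varepsilon/2$. Composition gives $\varepsilon$-DP.

*Concentrated version.* Fix all noisy values, which again fixes the partitions. One point contributes to at most $\lfloor\log T\rfloor+1$ measurements in step 2, at most $w$ in step 3, and at most $rLK$ in step 4. Replacing it changes at most twice as many measurements, each by one. With the chosen variances, each of the three steps contributes at most $\rho/3$ to the sum in Fact 2. ∎

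## B Omitted Proofs from Section 5

### B.1 Proof of Lemma 5.1

At most $T^4$ nodes are created, and each takes at most $T+1$ tests. A node's noise is independent of the history before its creation.

In the pure version, the noise of a test is a difference of two Laplace variables of scale $O(1/\varepsilon)$. In the concentrated version it is Gaussian with variance $O((\log^2T+w)/\rho)$. A union bound gives the first claim when $C_1$ is large enough.

In a good run, a test never fires on count zero and always fires on a count above $2\theta$. So every open node contains a stream point. There are thus at most $1+T(H-1)<T^3$ open nodes, and the tree is never frozen.

We bound loads by induction on depth. The root has load zero. Let $v$ be a created internal node with parent $p$.

- Suppose $v$ is opened in step 3. Then $a_T(v)=0$, and every point counted by $\mathrm{old}(v)$ is counted by $\mathrm{load}(p)$. So $\mathrm{load}(v)\le\mathrm{load}(p)\le u$.
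- Otherwise $\mathrm{old}(v)\le2\theta$, because either this count is zero or its test did not fire. Also $a_t(v)$ grows by at most one per step, and $v$ opens as soon as it exceeds $2\theta$. So $\mathrm{load}(v)\le4\theta+1$. ∎

### B.2 Proof of Lemma 5.2

Since $y_s\ge x_s$, no point larger than $z$ is counted by $\tilde R_t(z)$. No point is counted twice. It remains to bound the number of *missed* points, meaning those $s\le t$ with $x_s\le z$ that are not counted. There are none if $z=b$.

Let $v_0,v_1,\dots$ be the nodes containing both $z$ and $z+1$, indexed by depth. They lie on one path and are internal.

*Pure version.* The position $y_s=\max c_s$ is the right endpoint of a cell in every later partition. So $s$ is missed only if $x_s\le z<\max c_s$. Its home is then $v_d$ for some $1\le d\le H-1$. By Lemma 5.1 there are at most $(H-1)u$ such points.

*Concentrated version.* Mark every positive multiple of $w+1$ below $H$. For each block $B^r_{t'}$ in the chain of $t$, also mark the depth $d(t')$ of the cell of $\mathcal P_{t'}$ containing $z$ and $z+1$, if there is such a cell. At most $H/(w+1)+L$ depths are marked.

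If $s\in B^r_{t'}$ is missed, then that cell exists and $x_s\in v_{d(t')}$. The home of $x_s$ is a cell of an earlier partition, so it equals $v_d$ for some $1\le d\le d(t')$. Let $d'$ be the first marked depth with $d'\ge d$. Then $d'\le\min\{d+w,d(t')\}$. Hence $v_{d'}$ has been created, it contains $x_s$, and its load counts $s$. Each marked depth thus accounts for at most $u$ missed points.

If $H=1$, all cells are singletons and nothing is missed. ∎

### B.3 Proofs of Theorems 5.3 and 5.4 and Proposition 5.5

Both versions are online and handle polynomially many nodes and counts. Their privacy is Theorem 4.2.

Condition on the partitions. The Gaussian noise in $\hat R_t(z)$ has variance at most $LK\sigma^2$. It depends on $z$ only through the number of cells of $\mathcal P_t$ contained in $[z]$, so there are at most $T(N+1)$ distinct noise sums. With probability at least $1-1/(3T)$, all of them are
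$$O\big(\sigma\sqrt{LK\log T}\big).\tag{1}$$

*Theorem 5.3.* The vector $W$ has at most $T^5$ entries, so it is zero with probability at least $1-1/(3T)$. The bound (1) is $O(LK\log(T)/\varepsilon)=O(\log^2T\log(\bar b)/\varepsilon)$. Since $H-1\le\log b/\log T$, Lemma 5.2 adds $O(\log(b)/\varepsilon)$. The three failure probabilities sum to at most $1/T$. ∎

*Theorem 5.4.* The bound (1) is $O(\sqrt r\,LK\sqrt{\log(T)/\rho})$. If $b\le T$, then $H=1$ and $r\le3$, and the theorem follows.

If $b>T$, then $H\log T\le2\log b$. Since $w\le H/L<w+1$, Lemma 5.2 contributes at most
$$2Lu=O\Big(\big(\sqrt{L\log b}+\log^{5/2}T\big)/\sqrt\rho\Big).$$
The bound (1) is of at most this order, because $\sqrt r\le\sqrt2+\sqrt{\log b}/\log^2T$ and $L,K=O(\log T)$. Finally, $r\le T^3$ implies $L=O(\log T/\log r)$. ∎

*Proposition 5.5.* Use the concentrated version with $w=H$ and $r=2$, setting $\theta$ and the variances accordingly. First run steps 1–3 on the whole stream. Then run step 4 for every $t$ with the final partition $\mathcal P_T$. The privacy proof and Lemma 5.1 are unchanged.

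All points missed at $z$ now lie in one internal cell of $\mathcal P_T$. Since $w=H$, the load of that cell counts all its points. So at most $u=O((\sqrt{\log b}+\log^{3/2}T)/\sqrt\rho)$ points are missed. The bound (1) adds $O(\log^{5/2}(T)/\sqrt\rho)$. ∎

## C Omitted Proofs from Section 6

Streams shorter than required are padded at the end with a fixed value.

### C.1 Three Tools

**Events.** Applying data processing to the indicator of an event $E$ gives
$$\mathrm{KL}(P\|Q)\ge P(E)\ln\frac1{Q(E)}-\ln2.\tag{2}$$

**Midranges.** Let $Z$ be a function with $|Z|\le\alpha$ on the leaves of a complete $a$-ary tree of depth $D$. Denote the children of $v$ by $v1,\dots,va$. Let $\phi_v$ and $\omega_v$ be the midpoint and half-length of the smallest interval containing the values of $Z$ below $v$.

A child's interval lies inside its parent's, so $|\phi_{vi}-\phi_v|\le\omega_v-\omega_{vi}$. These bounds telescope along every path. Averaging over a uniformly random path gives
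$$\sum_{d=0}^{D-1}\ \mathbb E_{v\text{ of depth }d}\sum_{i=1}^a|\phi_{vi}-\phi_v|\le a\alpha.\tag{3}$$

**The Hilbert transform.** For $f\in\mathbb R^M$ and $y\in[M]$, let
$$\Lambda_yf=f(y)+\sum_{z\ne y}\frac{f(z)}{z-y}.$$
There is an absolute constant $C_0$ such that, for all $\lambda>0$,
$$|\{y:|\Lambda_yf|\ge\lambda\}|\le C_0\|f\|_1/\lambda.\tag{4}$$

This follows from Kolmogorov's weak-type inequality [16, Chapter II]. That inequality says that the set where $|\mathrm{p.v.}\int F(s)(s-x)^{-1}ds|\ge\lambda$ has measure $O(\|F\|_1/\lambda)$. Apply it to $F=\sum_zf(z)\mathbf 1_{[z-1/2,z+1/2)}$. For $|x-y|\le1/4$, the integral differs from $\Lambda_yf$ by $O(\sum_z|f(z)|/(1+(z-y)^2))$. These error bounds sum over $y$ to $O(\|f\|_1)$, so Markov's inequality gives (4).

For $y\le\lceil M/2\rceil$, the step function $\mathbf 1_{\ge y}$ satisfies
$$\Lambda_y\mathbf 1_{\ge y}=1+\sum_{i=1}^{M-y}\frac1i\ge\ln(M+1).\tag{5}$$

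### C.2 Proof of Lemma 6.2

If $\alpha\ge n/2$, estimate every rank at time $t$ by $t/2$. Otherwise, after each input point, feed the median mechanism a *sweep*: $2n$ copies of $b$, then $4n$ copies of $1$, then $2n$ copies of $b$. The total length is $n(8n+1)\le T$, and adjacent inputs give adjacent streams.

Fix $1\le z<b$. The *balance* is the rank of $z$ in the extended stream minus half that stream's current length. A full sweep leaves the balance unchanged. In the sweep after input $t$, the balance after $i$ copies of $1$ is
$$\beta_i=R_t(z)-t/2-n+i/2,\qquad 0\le i\le4n.$$

Suppose the run has error at most $\alpha$. An output at most $z$ then implies $\beta_i\ge-\alpha$, and an output above $z$ implies $\beta_i\le\alpha$. We have $\beta_0<-\alpha$ and $\beta_{4n}>\alpha$. So there is a first $i$ whose output is at most $z$, and it satisfies $i\ge1$ and $-\alpha\le\beta_i\le\alpha+\frac12$.

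The estimate $\hat R_t(z)=t/2+n-i/2$ therefore has error at most $\alpha+\frac12$, simultaneously for all $t$ and $z$. ∎

### C.3 Proof of Lemma 6.3

Put $\Delta=k\ln(M+1)$. We assume $\alpha\le\Delta D/(432C_0)$ and derive a contradiction.

**The streams.** A bit array $\xi\in\{0,1\}^{[3^D]\times[M]}$ defines a stream with $3^D$ epochs. For each $y\in[M]$, epoch $j$ has $k$ designated positions. They hold $y$ if $\xi_{j,y}=1$, and $b$ otherwise. Write $R^\xi(j,z)$ for the rank of $z\in[M]$ at the end of epoch $j$, and $\hat R(j,z)$ for its estimate.

Choose $\xi$, $J\in[3^D]$, and $y\in[\lceil M/2\rceil]$ uniformly and independently. Let $\xi'$ be $\xi$ with bit $(J,y)$ flipped. Let $P$ be the law of $(\xi,J,y,\hat R)$ when the mechanism runs on $\xi'$, and $Q$ its law when the mechanism runs on $\xi$. By Fact 3, $\mathrm{KL}(P\|Q)\le\kappa(k)$.

**The event.** View the epochs, in order, as the leaves of a ternary tree. Put $Y=\hat R-R^\xi$. Let $\phi^Y_v\in\mathbb R^M$ list the midranges of $Y(\cdot,z)$ below $v$, one for each $z$. For an internal node $v$, put $h_i=\Lambda_y\phi^Y_{vi}$ and consider the conditions
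$$\text{(i) }|h_2-h_3|<\Delta/3,\qquad\text{(ii) }|h_1-h_3|>2\Delta/3,\qquad\text{(iii) }|h_1-h_2|<\Delta/3.$$
By the triangle inequality, at least one fails. If the $i$th condition is the first to fail, call $vi$ the *excluded* child of $v$. Let $E$ be the event that the path to $J$ uses at most $D/6$ excluded children.

Under $Q$, the leaf $J$ is independent of $(Y,y)$. The number of excluded children on its path is therefore $\mathrm{Bin}(D,1/3)$. Hoeffding's inequality gives $Q(E)\le e^{-D/18}$.

**The event under $P$.** The array $\xi'$ is uniform and independent of $(J,y)$. Hence the error $Z=\hat R-R^{\xi'}$ is independent of $(J,y)$. Moreover
$$Y(j,z)=Z(j,z)\pm k\,\mathbf 1[j\ge J]\,\mathbf 1[z\ge y],$$
with the same sign for all $j,z$.

Fix $Z$ with $|Z|\le\alpha$. Call $v$ *quiet* if $|\Lambda_y(\phi^Z_{vi}-\phi^Z_v)|<\Delta/6$ for $i=1,2,3$. Suppose $v$ is quiet and $J$ lies below $vi$. Children to the left of $vi$ have $\phi^Y=\phi^Z$, and children to its right have $\phi^Y=\phi^Z\pm k\mathbf 1_{\ge y}$.

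If $i=1$ or $i=3$, the other two children have the same shift, so the $i$th condition holds. If $i=2$, their shifts differ, and (5) gives condition (ii). In every case $vi$ is not excluded.

Apply (4) to the random choice of $y$, and then (3) for each $z$. The expected number of ancestors of $J$ that are not quiet is at most
$$\frac2M\cdot\frac{6C_0}{\Delta}\cdot M\cdot3\alpha\le\frac D{12}.$$
By Markov's inequality, $E$ has conditional probability at least $1/2$. Since $|Z|\le\alpha$ with probability at least $2/3$, we get $P(E)\ge1/3$.

Now (2) gives $\kappa(k)\ge D/54-\ln2>D/100$, a contradiction. ∎

### C.4 Proof of Lemma 6.4

We assume $\alpha\le kD/64$ and derive a contradiction.

**The domain.** A *digit* is a binary string of length at most $g$. Order the digits as in a binary search tree: strings beginning with $\pi1$ precede $\pi$, and strings beginning with $\pi0$ follow $\pi$. There are fewer than $2^{g+1}$ digits. So the words of $D$ digits, ordered lexicographically, embed in $[b]$.

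**The stream.** Take a complete $g$-ary tree of depth $D$. Give each internal node $v$ an independent uniform string $\xi_v\in\{0,1\}^g$. The root has the empty address. The address of $vi$ is the address of $v$ followed by the digit $\xi_v[1..i-1]$.

A leaf $\ell$ thus has a full word $z_\ell$ as its address. For an internal node $v$, let $x_v$ be its address followed by the digit $\xi_v$, padded to length $D$ with a fixed digit. For every leaf $\ell$ at or below $vi$,
$$x_v\le z_\ell\iff\xi_v[i]=1.\tag{6}$$

The stream lists $k$ copies of each $x_v$, with the internal nodes in preorder. Its length is at most $kg^D$. Let $t_\ell$ be the time of the last copy belonging to the parent of $\ell$.

Independently choose a uniform depth in $\{0,\dots,D-1\}$ and a uniform node $v$ of that depth. Let $P$ be the law of $(\xi,v,\hat R)$ on this stream. Let $Q$ be its law when the $k$ copies of $x_v$ are replaced by the value $1$ and the rest of the stream is unchanged. By Fact 3, $\mathrm{KL}(P\|Q)\le\kappa(k)$.

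**The event.** Let $R^{-v}$ denote ranks with the $k$ positions of $v$ omitted. Let $h_i$ be the midrange of $\hat R_{t_\ell}(z_\ell)-R^{-v}_{t_\ell}(z_\ell)$ over the leaves $\ell$ at or below $vi$. For $i=2,\dots,g$, guess that $\xi_v[i]=1$ exactly when
$$h_i-h_{i-1}+k\,\xi_v[i-1]\ge k/2.$$
Let $E$ be the event that at most $(g-1)/4$ guesses are wrong.

Under $Q$, fix $v$, all other strings, and the mechanism's coins. Consider the stream up to the time of the last leaf of $vi$, together with the addresses of the leaves of $v1,\dots,vi$. These depend on $\xi_v$ only through its first $i-1$ bits. Since the mechanism is online, the same is true of the $i$th guess. The indicators of wrong guesses are therefore independent fair bits. Hoeffding's inequality gives $Q(E)\le e^{-(g-1)/8}$.

**The event under $P$.** The error $Z(\ell)=\hat R_{t_\ell}(z_\ell)-R_{t_\ell}(z_\ell)$ is independent of $v$. Fix a run with $|Z|\le\alpha$, and let $\phi$ denote the midranges of $Z$.

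By (6), $h_i=\phi_{vi}+k\,\xi_v[i]$. So the $i$th guess can be wrong only if $|\phi_{vi}-\phi_{v(i-1)}|\ge k/2$. The number of wrong guesses is thus at most $\frac4k\sum_i|\phi_{vi}-\phi_v|$. By (3), its expectation over $v$ is at most
$$\frac{4g\alpha}{kD}\le\frac g{16}\le\frac{g-1}8.$$
Markov's inequality and accuracy give $P(E)\ge\frac12\cdot\frac23=\frac13$.

Now (2) gives $\kappa(k)\ge(g-1)/24-\ln2>g/100$, a contradiction. ∎

### C.5 Proof of Theorem 6.1

Apply Lemma 6.2 to obtain a rank mechanism for length $n$. Taking $C$ large makes $T$ exceed any fixed constant, so the additive $\frac12$ is absorbed in the bounds below.

**The counting term.** Take $D=\lfloor\frac13\log_3n\rfloor$ and $M=\min\{b-1,\lfloor n^{1/3}\rfloor\}$. Let $k$ be the largest integer with $\kappa(k)\le D/100$. Then $k=\Theta(\log(T)/\varepsilon)$ under pure privacy and $k=\Theta(\sqrt{\log(T)/\rho})$ under zCDP. The assumption on $T$ gives $1\le k\le n^{1/3}$. Lemma 6.3 yields the second term of each bound. It does not require the mechanism to be online.

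Under $(\varepsilon,1/T)$-DP, use the same $k$ as for pure privacy. In Appendix C.3, replace (2) by the group privacy bound $P(E)\le e^{k\varepsilon}(Q(E)+k/T)$. Its right side is at most $e^{D/100}(e^{-D/18}+n^{1/3}/T)<1/3$, which gives the same contradiction.

**The domain term under zCDP.** If $\log b\le\log^2T$, this term is dominated by the counting term. Otherwise take
$$D=\left\lfloor\frac{\log n}{2\log\log b}\right\rfloor,\qquad g=\left\lfloor\frac{\log b}D\right\rfloor-1,\qquad k=\left\lfloor\sqrt{\frac g{100\rho}}\right\rfloor.$$
Our assumptions give $D\ge1$, $g\ge100$, and $1\le k\le\sqrt n$. Also $2^{(g+1)D}\le b$ and $g^D\le(\log b)^D\le\sqrt n$. Lemma 6.4 yields
$$\alpha=\Omega(kD)=\Omega\left(\sqrt{\frac{D\log b}{\rho}}\right)=\Omega\left(\sqrt{\frac{\log b\,\log T}{\rho\log\log b}}\right).$$

**The domain term under pure privacy.** We use the standard packing argument, which also applies offline. We may assume $b\ge16$, since otherwise the counting term dominates. Let $k=\lfloor\ln(b/2)/\varepsilon\rfloor$.

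For each $z\in[b]$, consider the stream that starts with $k$ copies of $z$ and continues with copies of $1$. If $\alpha<k/2$, the median output at time $k$ equals $z$ with probability at least $2/3$. By group privacy, on the all-ones stream each $z$ is then output with probability at least $\frac23e^{-k\varepsilon}\ge\frac4{3b}$. These probabilities sum to more than one. Hence $\alpha\ge k/2=\Omega(\log(b)/\varepsilon)$. ∎
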